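# One network in place of 2^k cut-trees: Size and treewidth of equivalent networks for parametric multi-terminal flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The all pairs maximum flow values of an undirected network on $n$ vertices are those of a tree. If $k$ edge capacities vary independently, they can be read from $2^k$ trees. We ask instead for a single network, containing the same $k$ parametric edges, that has the same flow values for all nonnegative values of the parameters. For $k=1$, an outerplanar network with fewer than $n$ auxiliary vertices always exists. For $k=2$, there are networks all of whose equivalent networks have treewidth $\Omega(\sqrt n)$, and for $k\ge3$ the bound becomes $\Omega(n)$. Sparsity survives for every fixed $k$: fewer than $(2^k+1)n$ non-parametric edges suffice, and $2^k(n-2^k-k-1)$ may be needed. The lower bounds allow arbitrarily many auxiliary vertices.

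*Keywords:* Multi-terminal flows; Cut-trees; Parametric capacities; Flow equivalence; Treewidth

## 1. Introduction

Gomory and Hu [1] proved that every undirected network has the same all pairs maximum flow values as a tree. Their theorem gives a compact table of these values. It also says that the simplest connected networks already show every possible flow behavior.

The first of these two aspects has been extended to varying capacities. Elmaghraby [2] studied one varying edge. Barth, Berthomé, Diallo and Ferreira [3] showed that, with $k$ parametric edges, all flow values follow from $2^k$ cut-trees, one for each way of deleting or contracting these edges. Later work updates a cut-tree after a capacity change [4], or stores the effect of any single insertion or unit-edge failure in a small data structure [5–7].

This paper concerns the second aspect. *Can the $2^k$ trees be merged into one simple network, in which the parametric edges are still present and still have the right effect on every pair of vertices?* To our knowledge the question has not been studied. The closest notion is that of a mimicking network [8,9]. Applied to the ends of the parametric edges, it preserves the flows between these ends but not those between the other vertices. Cut sparsifiers [10] handle all pairs, but only approximately. Naves and Shepherd [11] study when an ordinary cut-tree can be found as a subgraph or a minor.

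Our first result is that one parametric edge costs very little: trees are replaced by outerplanar networks. If auxiliary vertices are forbidden, a planar network of treewidth at most three with at most $2n-3$ non-parametric edges suffices, and this number of edges is optimal. The proof starts from the observation of [3] that only one path of the cut-tree is affected by the parameter.

For general $k$, we show that a reweighted subnetwork with fewer than $(2^k+1)n$ non-parametric edges suffices, using the uncrossing method of Jain [12]. A dimension count shows that the coefficient of $n$ cannot be smaller than $2^k$.

Our main result is that nothing tree-like exists in general beyond one parameter. Two parametric edges can force treewidth $\Omega(\sqrt n)$, and three can force treewidth $\Omega(n)$. Thus the flow values recorded in four trees can force a large grid to be routed, with bounded congestion, in every network that realizes them. The linear bound uses the monotone expanders of Bourgain and Yehudayoff [13], in the form given by Dujmović, Sidiropoulos and Wood [14].

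Section 2 gives definitions and cut inequalities. Section 3 treats one parametric edge. Section 4 bounds the number of edges, and Section 5 proves the treewidth lower bounds. Section 6 lists open problems.

## 2. Definitions

### 2.1. Equivalent networks

A *parametric network* $G=(V,E,F)$ has $n=|V|\ge2$ vertices, a set $E$ of *fixed* edges with positive real capacities, and a set $F=\{e_1,\dots,e_k\}$ of *parametric* edges with independent capacities $\lambda_1,\dots,\lambda_k\ge0$. Edges are undirected and may be parallel. Connectivity is not required. In our constructions, fixed edges that receive capacity zero are omitted.

A vertex set *splits* an edge or a pair if it contains exactly one of its two vertices. We write $c(X)$ for the total capacity of the fixed edges split by $X$, and $f^\lambda_{u,v}$ for the maximum flow value between $u$ and $v$.

**Definition 1.** A parametric network $H$ is *equivalent* to $G$ if its vertex set contains $V$, its parametric edges are those of $G$, and it has the same value $f^\lambda_{u,v}$ as $G$ for all $\lambda\ge0$ and all distinct $u,v\in V$. Vertices of $H$ outside $V$ are *auxiliary*.

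For $S\subseteq F$, let
$$f^S_{u,v}=\min\{c(X): X\text{ splits }\{u,v\}\text{ and no edge of }S\},$$
with $\min\emptyset=\infty$. This is the flow value when $S$ is contracted and $F\setminus S$ is deleted, so it is a limit of values $f^\lambda_{u,v}$. Conversely, as in [3], the Max-Flow/Min-Cut Theorem gives
$$f^\lambda_{u,v}=\min_{S\subseteq F}\Big(f^S_{u,v}+\sum_{e_i\notin S}\lambda_i\Big).$$
Hence equivalence means equality of all the values $f^S_{u,v}$.

The next lemma is a simple form of the rank arguments used for mimicking networks [9].

**Lemma 2.** *If the finite values $f^S_{u,v}$ span a space of dimension $d$ over $\mathbb Q$, then every equivalent network has at least $d$ fixed edges.*

**Proof.** Each of these values is a sum of fixed capacities of that network. □

### 2.2. Cut inequalities

Let $U$ be a set of vertices of a network. Its *trace function* is
$$h(X)=\min\{c(Z):Z\cap U=X\},\qquad X\subseteq U.$$
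It is nonnegative and invariant under complementation in $U$. It inherits from $c$ the inequalities
$$h(X)+h(Y)\ge h(X\cap Y)+h(X\cup Y),\qquad h(X)+h(Y)\ge h(X\setminus Y)+h(Y\setminus X).\tag{1}$$
By submodularity of $c$, there is a smallest set $\widehat X$ attaining $h(X)$, and $X\subseteq Y$ implies $\widehat X\subseteq\widehat Y$.

For disjoint $X,Y\subseteq U$, put
$$I(X,Y)=\tfrac12\big(h(X)+h(Y)-h(X\cup Y)\big)\ge0.$$
If $U$ is the whole vertex set, this is the fixed capacity between $X$ and $Y$. In general, for pairwise disjoint sets,
$$I(X,Y\cup Z)\ge I(X,Y)+I(X,Z).\tag{2}$$
In particular, $I$ is monotone in each argument.

Inequality (2) is a form of the classical three-cut inequality [15], also known as monogamy of mutual information [16]. It follows by taking $A=\widehat{X\cup Y}$, $B=\widehat{X\cup Z}$ and $C=\widehat{Y\cup Z}$ in
$$c(A)+c(B)+c(C)\ge c((A\cap B)\setminus C)+c((A\cap C)\setminus B)+c((B\cap C)\setminus A)+c(A\cup B\cup C).$$
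The latter holds edge by edge, because the vectors $110,101,011,000$ are pairwise at Hamming distance two.

A *minimum cut* for a pair in $U$ is a set that minimizes $h$ among those splitting the pair. We use the uncrossing step of [1] in the following form.

**Lemma 3.** *Let $Y$ be a minimum cut for $\{u,v\}$, with $u\in Y$, and let $X\subseteq U$.*

(a) *If $u\in X$, then $h(X\cup Y)\le h(X)$. If $u\notin X$, then $h(X\setminus Y)\le h(X)$.*

(b) *Let $Y'\supseteq Y$ be a minimum cut for $\{u',v'\}$, with $v'\notin Y'$. If $u,v'\notin X$, then $h(X\cap(Y'\setminus Y))\le h(X)$.*

**Proof.** For (a), the set $X\cap Y$, respectively $Y\setminus X$, splits $\{u,v\}$ and so has value at least $h(Y)$. Apply (1). For (b), apply (a) to $Y$ and then to $U\setminus Y'$. □

## 3. A single parametric edge

### 3.1. Straight orders

Let $h$ be the trace function of an ordered set $U=\{x_0,\dots,x_l\}$. For $1\le a\le l$, *gap* $a$ is the position between $x_{a-1}$ and $x_a$. Put
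$$P_a=\{x_0,\dots,x_{a-1}\},\qquad y_a=h(P_a),$$
and, for $a<b$,
$$d(a,b)=h(P_b\setminus P_a),\qquad W(a,b)=\tfrac12\big(y_a+y_b-d(a,b)\big).$$
The order is *straight* if each $P_a$ is a minimum cut for $\{x_{a-1},x_a\}$.

**Lemma 4.** *Suppose that the order is straight and that $e=[x_0,x_l]$ is the only parametric edge. For $p<q$,*
$$f^\emptyset_{x_p,x_q}=\min_{p<a\le q}y_a,\qquad f^{\{e\}}_{x_p,x_q}=\min\{d(a,b):\text{exactly one of }a,b\text{ lies in }(p,q]\}.$$

**Proof.** Every term on the right is the value of an admissible cut. A set splitting $\{x_p,x_q\}$ splits a consecutive pair between them, which proves the first formula.

For the second, take an optimal set $X$, complemented if necessary so that $x_0,x_l\notin X$. Let $P_b\setminus P_a$ be the maximal run of consecutive vertices of $X$ that contains $x_p$ or $x_q$. This run splits the pair, and $d(a,b)\le h(X)$ by Lemma 3(b). □

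If $U$ is the whole vertex set, then $W(a,b)$ is the capacity of the fixed edges that pass over both gaps $a$ and $b$.

**Lemma 5.** *If $U$ is the whole vertex set and $2W(a,b)\le\min(y_a,y_b)$ for all $a<b$, then the order is straight.*

**Proof.** Let $X$ split consecutive vertices exactly at the gaps $a_1<\dots<a_r$. An edge passing over $\nu\ge1$ of these gaps is counted $2-\nu$ times in $\sum_j y_{a_j}-2\sum_{j<r}W(a_j,a_{j+1})$. It is split by $X$ when $\nu=1$. Therefore
$$c(X)\ge\sum_j y_{a_j}-\sum_{j<r}\min(y_{a_j},y_{a_{j+1}})\ge\max_j y_{a_j}.\qquad\square$$

Two pairs of gaps $(a,a')$ and $(b,b')$ *cross* if $a<b<a'<b'$.

**Lemma 6.** *For a straight order, there is a minimum spanning tree $R$ of the complete graph on $\{1,\dots,l\}$, with lengths $d$, in which no two edges cross. Its edges have weights $w\ge0$ such that*
$$W^*(a,b):=\sum_{(a',b')\in R:\ a'\le a,\ b\le b'}w(a',b')$$
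*satisfies $W^*(a,b)\le W(a,b)\le\frac12\min(y_a,y_b)$ for all $a<b$, and $W^*=W$ on the edges of $R$.*

**Proof.** For $a<b<a'<b'$, (1) gives Kalmanson's inequalities [17]:
$$d(a,a')+d(b,b')\ge\max\{d(a,b')+d(b,a'),\ d(a,b)+d(a',b')\}.$$
Among the minimum spanning trees, choose one that minimizes $\sum_{(a,b)\in R}(b-a)(l-b+a)$.

Suppose that two edges cross. Removing them leaves three subtrees, and one of the other two pairings of their four ends reconnects these subtrees. This exchange does not increase the length. Let $\alpha,\beta,\gamma>0$ be the successive differences of the four ends. The second sum decreases by $2\alpha\gamma$ or by $2\beta(l-\alpha-\beta-\gamma)$, and both numbers are positive. This is a contradiction.

Straightness gives $d(a,b)\ge\max(y_a,y_b)$, which is the upper bound on $W$. For $a<b'<b$, applying (1) to $P_b\setminus P_a$ and $P_{b'}$ gives $W(a,b)\le W(a,b')$. The same holds at the left end, so $W$ does not increase when an interval grows.

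View the edges of $R$ as intervals. Those containing a given interval $[a,b]$ with $a<b$ form a chain. For $(a,b)\in R$, let $w(a,b)$ be $W(a,b)$ minus the $W$-value of the smallest edge of $R$ that strictly contains it, subtracting zero if there is none. Then $w\ge0$. The sum $W^*(a,b)$ telescopes to the $W$-value of the smallest edge containing $[a,b]$, or is zero if there is none. The claims follow. □

### 3.2. The equivalent networks

**Theorem 7.** *Every network with $n$ vertices and one parametric edge is equivalent to*

(a) *an outerplanar network with at most $n-1$ auxiliary vertices, and*

(b) *a planar network of treewidth at most three, with no auxiliary vertices and at most $2n-3$ fixed edges.*

*Outerplanarity, planarity and treewidth refer to the graph including the parametric edge.*

**Proof.** Let $T$ be a cut-tree of $(V,E)$, and let $x_0,\dots,x_l$ be its path between the ends of the parametric edge $e$.

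*Reduction to the path.* As observed in [3], the fundamental cut of a tree edge off this path does not split $e$. The flow between the ends of such an edge therefore equals its tree capacity for every $\lambda$.

Let $u',v'$ be the path vertices closest in $T$ to $u,v$. Let $\beta$ be the least capacity of an off-path edge between $u$ and $v$ in $T$. Then $f^\lambda_{u,v}\le\beta$. Use the inequality $f_{p,r}\ge\min(f_{p,q},f_{q,r})$, once from $u$ to $v$ and once from $u'$ to $v'$. This gives
$$f^\lambda_{u,v}=\min(\beta,f^\lambda_{u',v'}),$$
where $f^\lambda_{u',u'}=\infty$. It thus suffices to reproduce the flows between path vertices, and then to attach the off-path edges of $T$ as pendant trees.

The order $x_0,\dots,x_l$ is straight for its trace function. Take $R$ and $w$ from Lemma 6, and put $d^*(a,b)=y_a+y_b-2W^*(a,b)$. Then $d^*\ge d$, with equality on $R$. A minimum spanning tree contains a shortest edge across every bipartition. Hence the formulas of Lemma 4 remain true with $d^*$ in place of $d$.

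*Construction (a).* Form the path $x_0,z_1,x_1,\dots,z_l,x_l$, where the $z_a$ are new vertices. For each $(a,b)\in R$, add a chord $[z_a,z_b]$ of capacity $w(a,b)$. Together with $e$, this is a cycle with noncrossing chords, so the network is outerplanar.

The chords passing over the two gaps next to $z_a$ have total capacity $W^*(a-1,a)$ and $W^*(a,a+1)$, taken as zero at the ends. Both are at most $y_a/2$. We can therefore give the path edges nonnegative capacities so that both prefix cuts have capacity $y_a$. Only chords pass over two gaps, so Lemma 5 shows that the new order is straight.

For $a<b$, the cheapest interval bounded by a gap next to $z_a$ and a gap next to $z_b$ uses the two inner gaps. It has capacity $d^*(a,b)$. Lemma 4 now gives the required flows.

*Construction (b).* Form the path $x_0,\dots,x_l$. For each $(a,b)\in R$, add a chord $[x_{a-1},x_b]$ of capacity $w(a,b)$. The chords over gap $a$ have total capacity at most $W^*(a-1,a)+W^*(a,a+1)\le y_a$. Give the remainder to the path edge. The capacity passing over both gaps $a<b$ is $W^*(a,b)$, so Lemmas 5 and 4 again give the required flows. The number of fixed edges is at most $(n-1)+(l-1)\le2n-3$.

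Two chords cross only if the corresponding edges of $R$ meet at a vertex from opposite sides. Since $R$ is a tree, its edges can be 2-colored so that two edges at a common vertex have the same color exactly when they lie on the same side of it. Drawing one color inside the cycle and the other outside proves planarity.

For the treewidth, suppose that $R$ induces a tree on $[a,b]$. We claim that the path $x_{a-1},\dots,x_b$, with the chords of this tree, has a decomposition of width at most three with a bag containing $\{x_{a-1},x_a,x_b\}$. We prove this by induction, together with its mirror image. The case $a=b$ is trivial.

Otherwise let $q\le b$ be the largest neighbor of $a$. As no edges cross, deleting $(a,q)$ leaves trees on $[a,p]$, $[p+1,q]$ and $[q,b]$, for some $p$. Their decompositions have bags containing $\{x_{a-1},x_a,x_p\}$, $\{x_p,x_{q-1},x_q\}$ and $\{x_{q-1},x_q,x_b\}$, respectively. Take the path of bags
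$$\{x_{a-1},x_a,x_p,x_b\},\quad\{x_{a-1},x_p,x_q,x_b\},\quad\{x_p,x_{q-1},x_q,x_b\}.$$
Attach the first decomposition to its first bag and the other two to its last bag. This proves the claim. For $[a,b]=[1,l]$, the distinguished bag also covers $e$. □

**Proposition 8.** *For every $n\ge3$, there is a network with one parametric edge such that every equivalent network contains a cycle and has at least $2n-3$ fixed edges.*

**Proof.** Choose $y_1,\dots,y_{n-1}\in(10,10.1)$ and $w_1,\dots,w_{n-2}\in(1,1.1)$, linearly independent over $\mathbb Q$. Take the path $x_0,\dots,x_{n-1}$, chords $[x_{a-1},x_{a+1}]$ of capacity $w_a$, and $e=[x_0,x_{n-1}]$. Choose the path capacities so that $c(P_a)=y_a$. By Lemmas 4 and 5,
$$f^\emptyset_{x_{a-1},x_a}=y_a,\qquad f^{\{e\}}_{x_0,x_a}=y_a+y_{a+1}-2w_a.$$
Lemma 2 gives the bound on the edges.

The flows from $x_1$ to both ends of $e$ depend on $\lambda$. This is impossible in a forest, where $e$ lies on at most one of the two paths. □

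## 4. The number of edges for several parameters

**Theorem 9.** *Every network with $n$ vertices and $k$ parametric edges has an equivalent network obtained by keeping fewer than $(2^k+1)(n-1)$ of its fixed edges and changing their capacities.*

**Proof.** For each $S\subseteq F$, fix a cut-tree of the network with $S$ contracted and $F\setminus S$ deleted. Consider the polyhedron of capacity vectors $w\in\mathbb R^E_{\ge0}$ defined by

- $w(X)\ge f^S_{u,v}$ whenever $X$ splits $\{u,v\}$ and no edge of $S$;
- $w(X)=c(X)$ whenever $X$ is a fundamental cut of one of the trees.

It contains the original capacities, and each of its points defines an equivalent network. Let $w$ be an extreme point, with support $E'$. Let $\chi(X)\in\mathbb R^{E'}$ be the incidence vector of the edges split by $X$. We represent each cut by its side avoiding a fixed root.

Fix $S$, and let $r(X)=\max\{f^S_{u,v}:X\text{ splits }\{u,v\}\}$. Let $\mathcal T_S$ consist of the nonempty sets $X$ that split no edge of $S$ and satisfy $w(X)=r(X)$. Since $w$ is extreme, the vectors of all the families $\mathcal T_S$ together span $\mathbb R^{E'}$.

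We uncross $\mathcal T_S$ as in [12]. Say that $X,Y$ *overlap* if they meet and neither contains the other. A pair split by $X$ is split by one of $X\cap Y$, $X\setminus Y$, and also by one of $X\cup Y$, $Y\setminus X$. The same holds with $X,Y$ exchanged. By considering which of these four sets has the least $r$-value, we get
$$r(X)+r(Y)\le r(A)+r(B)$$
for $(A,B)=(X\cap Y,X\cup Y)$ or for $(A,B)=(X\setminus Y,Y\setminus X)$. On the other hand, $\chi(A)+\chi(B)\le\chi(X)+\chi(Y)$. If $X,Y\in\mathcal T_S$ overlap, it follows that $A,B\in\mathcal T_S$ and that the last inequality is an equality.

Let $\mathcal L_S$ be a maximal laminar subfamily of $\mathcal T_S$. We claim that it has the same span. Otherwise, choose $X\in\mathcal T_S$ outside this span, overlapping as few members of $\mathcal L_S$ as possible. By maximality it overlaps some $Y\in\mathcal L_S$. One of the sets $A,B$ is then outside the span. It does not overlap $Y$, and by laminarity every member that overlaps it also overlaps $X$. This contradicts the choice of $X$.

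If $X\in\mathcal L_S$ does not split some $e\in F\setminus S$, then $X\in\mathcal T_{S\cup\{e\}}$. By downward induction on $S$, the space $\mathbb R^{E'}$ is therefore spanned by those members of the families $\mathcal L_S$ that split every edge of $F\setminus S$.

For $S\ne F$, these members all split a common edge. They thus form at most two chains on disjoint sets of non-root vertices, and there are at most $n-1$ of them. The laminar family $\mathcal L_F$ has at most $2n-3$ members. Hence $|E'|\le(2^k-1)(n-1)+2n-3$. □

**Proposition 10.** *For $k\ge1$ and $n\ge2^k+k+2$, there is a network with $n$ vertices and $k$ parametric edges such that every equivalent network has at least $2^k(n-2^k-k-1)$ fixed edges.*

**Proof.** Put $l=n-2^k-k$. Take vertices $x_0,\dots,x_l$, vertices $p_1,\dots,p_k$, and a vertex $q_T$ for each nonempty $T\subseteq\{1,\dots,k\}$. Let $e_i=[p_i,x_l]$. The fixed edges are:

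- $[x_a,q_T]$ for $0<a<l$, with capacities $\varepsilon_{a,T}$ of total less than $1$;
- $[q_T,p_i]$ of capacity $2$ for $i\in T$, and $[q_T,x_l]$ of capacity $2|T|-1$;
- $[x_0,p_i]$, each of capacity larger than the total of the two preceding classes;
- $[x_{a-1},x_a]$ of capacity $y_a\in[L,L+1]$, where $L-1$ exceeds the total of the three preceding classes.

Choose the $\varepsilon_{a,T}$ and $y_a$ linearly independent over $\mathbb Q$.

Delete the edges $e_i$ with $i\in D$ and contract the others. Let $\varphi(D,a)$ be the flow between $x_{a-1}$ and $x_a$. A minimum cut splits only one path edge. Its side containing $x_0$ contains $p_i$ exactly when $i\in D$, and hence contains $q_T$ exactly when $T\subseteq D$. Thus, for $0<a<l$,
$$\varphi(D,a+1)-\varphi(D,a)=y_{a+1}-y_a+\sum_T\varepsilon_{a,T}-2\sum_{T\subseteq D}\varepsilon_{a,T}.$$
By Möbius inversion over $D$, the rational span of the flow values contains all the $\varepsilon_{a,T}$, and then all the differences $y_{a+1}-y_a$. These are $2^k(l-1)$ independent numbers, so Lemma 2 applies. □

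## 5. Treewidth for two or more parameters

We construct a network from $k+1$ heavy paths joined by light ladders. We then show that the flow values force each ladder to appear in any equivalent network.

### 5.1. The construction

Fix $k,N\ge2$ and put $m=kN$. Let $\pi:\{1,\dots,N\}\times\{1,\dots,k\}\to\{1,\dots,m\}$ be a bijection that is increasing in each argument. Put $m_0=m$ and $m_1=\dots=m_k=N$.

The network $G_\pi$ has $k+1$ *legs*, which share only a vertex $t$. For $0\le i\le k$, leg $i$ is the path
$$s_i=x_{i,0},\ z_{i,0},\ x_{i,1},\ z_{i,1},\ \dots,\ x_{i,m_i},\ z_{i,m_i},\ x_{i,m_i+1}=t.$$
Thus $n=4kN+2k+3$. For $0\le p\le m_i$, the edge $[x_{i,p},z_{i,p}]$ is the *rail* $(i,p)$, and $[z_{i,p},x_{i,p+1}]$ is the *joint* $(i,p)$. The *prefix* $P_i(p)$ consists of the vertices of leg $i$ from $s_i$ to $x_{i,p}$. We write $A_i=P_i(m_i)$. The parametric edges are $e_i=[s_{i-1},s_i]$ for $1\le i\le k$.

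Put $M=20km$. For $1\le a\le N$, add the following *rungs*:

- $[x_{r,a},x_{0,\pi(a,r)}]$ of capacity $M$, for $1\le r\le k$;
- $[x_{r,a},x_{r+1,a}]$ of capacity $g_r=M^{r+1}$, for $1\le r<k$.

The rungs between two given legs form a *ladder*. There are $2k-1$ ladders, and the rungs of each occur in the same order on its two legs. Set $g_0=g_k=0$. For $1\le p\le m_i$, the total rung capacity at $x_{i,p}$ is
$$u_0=M,\qquad u_i=g_{i-1}+M+g_i\quad(i\ge1).$$

Let $B\ge Mm$ be the total capacity of all rungs. Put
$$L=10B,\qquad L_i=2^iL\quad(i<k),\qquad L_k=L_0+\dots+L_{k-1}.$$
Joints have capacity $J=3L_k$. The rail $(i,p)$ has capacity $\rho_i(p)$, where
$$\rho_0(p)=L-(M-1)p,\qquad\rho_i(p)=L_i\quad(0<i<k).$$
To define $\rho_k(p)$, consider the sets that contain $s_0,\dots,s_k$ and meet leg $k$ exactly in $P_k(p)$. Let $\rho_k(p)$ be the least capacity of such a set, not counting the rail $(k,p)$.

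Each of these sets splits every other leg, and $P_0(0)\cup P_1(p)\cup\dots\cup P_k(p)$ is one of them. Hence $|\rho_k(p)-L_k|\le Mm$. Since $u_k\ge M^2>2Mm$, every leg satisfies
$$|\rho_i(p)-L_i|\le B,\qquad|\rho_i(p)-\rho_i(q)|<u_i|p-q|\quad(p\ne q).\tag{3}$$

The legs form a spanning tree. For an edge $\varepsilon$ of this tree, let $y(\varepsilon)$ be the capacity in $G_\pi$ of its fundamental cut. It equals $J+u_ip$ for the joint $(i,p)$. For the rail $(i,p)$ it equals
$$y_i(p)=c(P_i(p))=\rho_i(p)+u_ip.$$
By (3), the numbers $y_i(p)$ increase strictly in the lexicographic order of $(i,p)$, and all are below $J$. Note that $y_0(p)=L+p$.

**Lemma 11.** *Let $X$ split an edge $\varepsilon$ of leg $i$.*

(a) *We have $c(X)\ge y(\varepsilon)$, with equality only for the fundamental cut of $\varepsilon$.*

(b) *If $X$ splits no parametric edge, then $c(X)\ge2L_i-2B$. If moreover $\varepsilon$ is the joint $(i,p)$, then $c(X)\ge J+\rho_i(p)$.*

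**Proof.** Any other cut splits a second leg edge, of capacity at least $L-B>B$. This proves (a).

For (b), suppose first that $X$ splits a second edge of leg $i$. The first bound is then clear. So is the second, unless that edge is a rail $(i,q)$ and no third leg edge is split. In that case $c(X)=J+\rho_i(q)+u_i|p-q|$, and (3) applies.

Suppose now that $\varepsilon$ is the only split edge of leg $i$. Then $X$ separates every $s_j$ from $t$ and splits every leg, so $c(X)\ge2L_k-2B$. If $\varepsilon$ is the joint $(i,p)$ with $i<k$, then $c(X)\ge J+2L_k-L_i-2B>J+\rho_i(p)$. For $i=k$, the bound follows from the definition of $\rho_k(p)$, because $z_{k,p}$ carries no rung. □

### 5.2. Recovering the legs

From now on, $H$ is any network equivalent to $G_\pi$. The functions $h$ and $I$ are those of the set $V=V(G_\pi)$ in $H$, while $c$ refers to $G_\pi$.

Lower bounds on flow values pass from $G_\pi$ to $H$. Thus $h(X)\ge y(\varepsilon)$ whenever $X$ splits $\varepsilon$, and Lemma 11(b) holds for $h$. Call $X$ *tight* for $\varepsilon$ if it splits $\varepsilon$ and $h(X)=y(\varepsilon)$. For an edge $\varepsilon$ of leg $i$ we have two facts.

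(T1) Every tight set splits each parametric edge at $s_i$. Indeed, by Lemma 11(a), contracting such an edge strictly increases the flow between the ends of $\varepsilon$.

(T2) Some tight set contains $s_i$ and no other $s_j$. Indeed, contracting all the parametric edges not incident with $s_i$ leaves that flow unchanged. Take a minimum cut after this contraction, apply (T1), and complement if necessary.

**Lemma 12.** *Every prefix satisfies $h(P_i(p))=y_i(p)$. If a leg edge $\varepsilon$ has no end in $P_i(p)$, then each tight set for $\varepsilon$ contains $P_i(p)$ or is disjoint from it.*

**Proof.** For a given prefix $P=P_i(p)$, the first assertion implies the second. Suppose that a tight set $X$ meets $P$ and omits $s_i$. By Lemma 11(b),
$$h(X\cap P)\ge2L_i-2B>h(P).$$
So $h(X\cup P)<h(X)$ by (1), although $X\cup P$ splits $\varepsilon$. This is impossible. If $s_i\in X$, apply the same argument to the complement.

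We prove the first assertion by lexicographic induction. Take $X$ as in (T2) for the rail $(i,p)$. By induction, $X$ avoids $A_0,\dots,A_{i-1}$, and it contains $P_i(p-1)$ if $p>0$. It splits no joint and no later rail, since these have larger values $y$. Therefore all vertices outside $A_0\cup\dots\cup A_{i-1}\cup P_i(p)$ lie on the side of $t$. If $t\notin X$, this gives $X=P_i(p)$, as required.

Suppose that $t\in X$. Then $i=k$, since otherwise $s_k\in X$. The minimum cut $\overline X=V\setminus X$ contains $s_0$ and $s_1$, and contains neither end of the joint $(0,m)$. Let $Y$ be tight for this joint. By Lemma 3(a), one of $Y\cup\overline X$ and $Y\setminus\overline X$ is also tight for it. Neither splits $e_1$, contrary to (T1). □

The joints serve to bound the interaction of a prefix with the other legs.

**Lemma 13.**

(a) *For $p<q$, we have $h(P_i(q)\setminus P_i(p))>2\max(\rho_i(p),\rho_i(q))$.*

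(b) *For $Z\subseteq\bigcup_{j\ne i}A_j$, we have $I(P_i(p),Z)\le u_ip$.*

**Proof.** Put $P=P_i(p)$, and take $Y$ as in (T2) for the joint $(i,p)$. By Lemma 12, $Y$ contains $P$ and avoids $A_j$ for $j\ne i$. Lemma 11(b) gives $h(Y\setminus P)\ge J+\rho_i(p)$, whereas $h(Y)=J+u_ip$. For any $X\supseteq Y$, applying (1) to $X\setminus P$ and $Y$ yields
$$h(X\setminus P)\ge h(X)+\rho_i(p)-u_ip.\tag{4}$$
Taking $X=V\setminus Z$ proves (b).

For (a), Lemma 3(a) shows that one of $Y\cap P_i(q)$ and $Y\cup(V\setminus P_i(q))$ is tight for the joint. The second contains every $s_j$, so it is excluded by (T1). We may therefore assume that $Y\subseteq P_i(q)$. Now (4) gives
$$h(P_i(q)\setminus P)\ge\rho_i(p)+\rho_i(q)+u_i(q-p),$$
and (3) completes the proof. □

### 5.3. Recovering the ladders

**Lemma 14.** *Let $0\le j<r\le k$ and $1\le a\le N$. Put $a_0=\pi(a,r)$, and $a_i=a$ for $i\ge1$. There are indices $b_j,\dots,b_r$, with $b_r=a$, such that*
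$$h\Big(\bigcup_{i=j}^rP_i(b_i)\Big)\le c\Big(\bigcup_{i=j}^rP_i(a_i)\Big).$$

**Proof.** Let $X^*$ be the union on the right. Let $X$ minimize $h$ among the sets that contain $x_{r,a}$, omit $z_{r,a}$, and split none of $e_{j+1},\dots,e_r$. By equivalence, $h(X)\le c(X^*)$.

We also have $h(X)\le2\rho_r(a)$. For $(j,r)=(0,k)$ this follows from equivalence and the definition of $\rho_k(a)$. Otherwise $L_j+\dots+L_{r-1}\le L_r-L$, and so
$$c(X^*)\le\rho_r(a)+L_r-L+B\le2\rho_r(a).$$

In particular, $X$ splits no joint. Suppose that it splits another rail of leg $r$, and choose such a rail $(r,b)$ nearest to $(r,a)$. Apply Lemma 3(b) to $X$ or its complement. It shows that the vertices between these two rails form a set of value at most $2\rho_r(a)$. This contradicts Lemma 13(a).

Hence $X$ meets leg $r$ exactly in $P_r(a)$. It omits $t$ and contains $s_j,\dots,s_r$. On any other leg that it meets, its last vertex is some $x_{i,b_i}$. By Lemma 3(a), adding $P_i(b_i)$ does not increase $h$. We obtain a union of prefixes. By Lemma 13(b), removing a prefix $P_i(b_i)$ from such a union decreases $h$ by at least $\rho_i(b_i)-u_ib_i>0$. Remove those with $i\notin[j,r]$. □

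We first recover the heavy ladders, in decreasing order of capacity.

**Lemma 15.** *Let $1\le a\le N$.*

(a) *For $0\le r<k$ and $Z\subseteq A_0\cup\dots\cup A_r$, we have $I(P_{r+1}(a),Z)\le(g_r+M)a$.*

(b) *For $1\le r<k$ and $b\ne a$, we have $h(P_{r+1}(a)\cup P_r(b))\ge c(P_{r+1}(a)\cup P_r(a))+g_r/2$.*

(c) *For $1\le r<k$, we have $I(P_{r+1}(a),P_r(a))\ge g_ra$.*

**Proof.** We use downward induction on $r$. For $r=k-1$, part (a) is Lemma 13(b). For smaller $r$, combine Lemma 13(b), inequality (2), and part (c) for $r+1$. They give
$$I(P_{r+1}(a),Z)\le(u_{r+1}-g_{r+1})a=(g_r+M)a.$$

For $1\le r<k$ and any $b$, put
$$\Delta(b)=h(P_{r+1}(a)\cup P_r(b))-c(P_{r+1}(a)\cup P_r(a)).$$
By Lemma 12,
$$\Delta(b)=u_r(b-a)+2g_ra-2I(P_{r+1}(a),P_r(b)).$$
If $b>a$, part (a) gives $\Delta(b)\ge u_r-2MN$. If $b<a$, the bound $I\le u_rb$ of Lemma 13(b) gives
$$\Delta(b)\ge u_r(a-b)-2(g_{r-1}+M)a.$$
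Both lower bounds are at least $g_r/2$, since $M\ge8N$. This proves (b).

Lemma 14, applied to legs $r$ and $r+1$, gives some $b$ with $\Delta(b)\le0$. By (b), we must have $b=a$, which proves (c). □

**Lemma 16.** *For $1\le r\le k$ and $1\le a\le N$, we have $I(P_r(a),P_0(\pi(a,r)))\ge Ma-m/2$.*

**Proof.** Apply Lemma 14 with $j=0$, and write
$$Z_i=P_0(b_0)\cup\dots\cup P_i(b_i),\qquad X_i=P_0(a_0)\cup\dots\cup P_i(a_i).$$
We show for $i=r,\dots,0$ that $h(Z_i)\le c(X_i)$, and that $b_i=a$ if $i\ge1$. This holds for $i=r$. Assume it for some $i\ge1$.

Since $\pi$ is increasing, every rung from $P_i(a)$ to leg $0$ ends in $P_0(a_0)$. Together with Lemma 15(a), this gives
$$c(X_i)-c(X_{i-1})=y_i(a)-2(g_{i-1}+M)a\le h(Z_i)-h(Z_{i-1}).$$
Hence $h(Z_{i-1})\le c(X_{i-1})$.

Suppose that $i\ge2$ and $b_{i-1}\ne a$. Put $C=c(P_i(a)\cup P_{i-1}(a))$. Start from Lemma 15(b), and add the remaining prefixes one at a time using Lemma 13(b). We obtain
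$$h(Z_i)\ge C+\tfrac12M^i+\sum_{j\le i-2}(L_j-2u_jm_j).$$
On the other hand,
$$c(X_i)\le C+\sum_{j\le i-2}(L_j+u_jm_j).$$
Here $u_j\le3M^{i-1}$, so $3\sum_{j\le i-2}u_jm_j\le9kmM^{i-1}<\frac12M^i$. This contradicts $h(Z_i)\le c(X_i)$ and completes the induction. For $i=0$ we get $y_0(b_0)\le y_0(a_0)$, that is, $b_0\le a_0$.

Now assemble $Z_r$ in another order. Start with $P_0(b_0)\cup P_r(a)$, and add $P_{r-1}(a),\dots,P_1(a)$. When $P_i(a)$ is added to the current set $Z$, we have
$$I(P_i(a),Z)\le(u_i-g_{i-1})a=(g_i+M)a.$$
For $i=1$ this is Lemma 13(b). For $i\ge2$ it follows from that lemma, (2) and Lemma 15(c), because $Z$ avoids leg $i-1$.

When $X_r$ is assembled in the same order in $G_\pi$, the capacity between $P_i(a)$ and the current set is exactly $(g_i+M)a$. Therefore $h(Z_r)\le c(X_r)$ implies
$$h(P_0(b_0)\cup P_r(a))\le c(P_0(a_0)\cup P_r(a))=y_0(a_0)+y_r(a)-2Ma.$$
Thus $2I(P_r(a),P_0(b_0))\ge2Ma-(a_0-b_0)\ge2Ma-m$. The lemma follows because $b_0\le a_0$ and $I$ is monotone. □

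### 5.4. The lower bounds

Let $\Gamma_\pi$ be the graph on the vertices $x_{i,p}$ with $1\le p\le m_i$. Its edges are the rungs and the pairs $[x_{i,p},x_{i,p+1}]$ with $1\le p<m_i$. We write $\operatorname{tw}$ for treewidth.

**Proposition 17.** *Every network $H$ equivalent to $G_\pi$ satisfies*
$$\operatorname{tw}(\Gamma_\pi)+1\le16k\,(\operatorname{tw}(H)+1).$$

**Proof.** We first show that prefixes $P\subseteq A_i$ and $Q\subseteq A_j$ of different legs satisfy
$$|h(P\cup Q)-c(P\cup Q)|\le km.\tag{5}$$
Let $c(P,Q)$ be the rung capacity between them. Lemmas 15(c) and 16, with the monotonicity of $I$, give $I(P,Q)\ge c(P,Q)-m/2$.

Apply this also to $P$ and each $A_{j'}$ with $j'\ne i,j$. Then (2) and Lemma 13(b) give
$$I(P,Q)\le c(P,A_j)+(k-1)m/2.$$
The symmetric bound holds with $c(A_i,Q)$. Since rungs occur in the same order on both legs, $c(P,Q)=\min(c(P,A_j),c(A_i,Q))$. Together with Lemma 12, this proves (5).

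For $X\subseteq X'\subseteq V$, let $H(X,X')$ be the graph of the fixed edges of $H$ induced on $\widehat{X'}\setminus\widehat X$. We route the edges of $\Gamma_\pi$ through such graphs.

*Edges along a leg.* For $p<q$, the fixed capacity leaving $H(P_i(p),P_i(q))$ is at most $y_i(p)+y_i(q)\le2L_i+4B$. By Lemma 11(b), each component that meets $V$ accounts for at least $2L_i-2B$ of it. So all vertices of $P_i(q)\setminus P_i(p)$ lie in one component. In particular, $x_{i,p}$ and $x_{i,p+1}$ are joined by a path in $H(P_i(p-1),P_i(p+1))$. For a given leg, each vertex of $H$ lies on at most two of these paths.

*Rungs.* Consider a ladder with rungs $[x_{i,p_a},x_{j,q_a}]$, $1\le a\le N$, in their natural order. Put $p_0=q_0=0$ and $X_a=P_i(p_a)\cup P_j(q_a)$. We claim that some component of $H(X_{a-1},X_a)$ meets both legs.

Otherwise, let $K$ be the union of the components that meet leg $i$, and let $K'$ be the union of the others. No fixed edge joins $K$ to $K'$. So the capacities in $H$ of $\widehat{X_{a-1}}\cup K$ and $\widehat{X_{a-1}}\cup K'$ add up to $h(X_{a-1})+h(X_a)$. Hence
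$$h(P_i(p_a)\cup P_j(q_{a-1}))+h(P_i(p_{a-1})\cup P_j(q_a))\le h(X_{a-1})+h(X_a).$$
With $c$ in place of $h$, the left side exceeds the right side by twice the capacity of a rung. This is at least $2M>4km$, contrary to (5).

The ends of the $a$-th rung are therefore joined by a path in
$$H(X_{a-1},X_a)\ \cup\ H(P_i(p_{a-1}),P_i(p_a))\ \cup\ H(P_j(q_{a-1}),P_j(q_a)).$$
As $a$ varies, each of these three families consists of disjoint graphs. For a given ladder, each vertex of $H$ thus lies on at most three paths.

Altogether, each vertex lies on at most $2(k+1)+3(2k-1)<8k$ paths. Take a tree decomposition of $H$. In each bag, replace every vertex by the ends of the edges of $\Gamma_\pi$ whose paths contain it. The paths of the edges at a vertex of $\Gamma_\pi$ have a connected union, so the result is a tree decomposition of $\Gamma_\pi$. Bag sizes grow by a factor of at most $16k$. □

We need one published result. A matching between two ordered sets is *monotone* if it preserves their orders. Theorem 2 of [14], which builds on [13], gives an $\epsilon>0$ and, for infinitely many $N$, a bipartite graph with the following properties:

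- its sides $A,A'$ are ordered and have $N$ vertices each;
- it is the union of three monotone matchings;
- every $X\subseteq A$ with $|X|\le N/2$ has at least $(1+\epsilon)|X|$ neighbors.

Such a graph has treewidth $\Omega(N)$. Indeed, any tree decomposition has a bag $Z$ whose removal leaves components with at most $N/2$ vertices of $A$ each. Merge these components into at most three groups with the same property. Applying expansion to each group gives $(1+\epsilon)(N-|Z|)\le N+3|Z|$, so $|Z|\ge\epsilon N/(4+\epsilon)$.

**Theorem 18.** *There is a constant $\delta>0$ such that each of the following holds for infinitely many $n$.*

(a) *There is an $n$-vertex network with two parametric edges such that every equivalent network has treewidth at least $\delta\sqrt n$.*

(b) *For every $k\ge3$, there is an $n$-vertex network with $k$ parametric edges such that every equivalent network has treewidth at least $\delta n$.*

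*The equivalent networks may have any number of auxiliary vertices. The fixed capacities of the examples are integers bounded by a polynomial in $n$.*

**Proof.** Let $\mu_1\le\dots\le\mu_k$ be nondecreasing integer-valued functions on $\{1,\dots,N\}$. Define $\pi$ by ranking the pairs $(a,r)$ in the lexicographic order of $(\mu_r(a),a,r)$. Then $\pi$ is increasing in each argument.

In $\Gamma_\pi$, contract each set $\{x_{1,a},\dots,x_{k,a}\}$ to a vertex $\alpha_a$. For each value $b$, contract the subpath $\{x_{0,\pi(a,r)}:\mu_r(a)=b\}$ to a vertex $\beta_b$. The resulting minor contains the path $\alpha_1,\dots,\alpha_N$ and all edges $[\alpha_a,\beta_{\mu_r(a)}]$.

For (a), take $k=2$, $N=d^2$, $\mu_1(a)=a$ and $\mu_2(a)=a+d$. Contracting the edges $[\alpha_a,\beta_a]$ leaves all edges $[\alpha_a,\alpha_{a+1}]$ and $[\alpha_a,\alpha_{a+d}]$. These contain the $d\times d$ grid, which has treewidth $d$. Since $n=8d^2+7$, Proposition 17 proves (a).

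For (b), first take $k=3$ and one of the expanders above. Extend each of its three matchings to a nondecreasing function on $\{1,\dots,N\}$. Let $\mu_1,\mu_2,\mu_3$ be the pointwise minimum, median and maximum of these functions. They are nondecreasing, and the minor contains every edge of the expander. Since $n=12N+9$, Proposition 17 proves (b) for $k=3$.

For $k>3$, add $k-3$ arbitrary parametric edges. Deleting them from an equivalent network gives a network equivalent to the example for $k=3$, so the bound persists. The statement on capacities is clear from Section 5.1. □

## 6. Open problems

With auxiliary vertices allowed, the treewidth needed in the worst case is $1$ for $k=0$, is $2$ for $k=1$, and is linear for $k\ge3$. For $k=2$ we only know that it lies between $\Omega(\sqrt n)$ and $n$. Can two parametric edges force linear treewidth? Is there always a planar equivalent network in this case?

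Theorem 9 and Proposition 10 leave the coefficient of $n$ in the number of edges between $2^k$ and $2^k+1$. The smaller value is correct for $k=0$ and $k=1$. Do $2^k(n-1)$ fixed edges, the total size of the cut-trees of [3] before contraction, suffice for every $k$?

## References

[1] R.E. Gomory, T.C. Hu, Multi-terminal network flows, Journal of the SIAM 9 (1961) 551–570.

[2] S.E. Elmaghraby, Sensitivity analysis of multiterminal flow networks, Operations Research 12 (1964) 680–688.

[3] D. Barth, P. Berthomé, M. Diallo, A. Ferreira, Revisiting parametric multi-terminal problems: Maximum flows, minimum cuts and cut-tree computations, Discrete Optimization 3 (2006) 195–205.

[4] T. Hartmann, D. Wagner, Dynamic Gomory–Hu tree construction – fast and simple, arXiv:1310.0178, 2013.

[5] S. Baswana, A. Pandey, Sensitivity oracles for all-pairs mincuts, in: SODA 2022; arXiv:2011.03291.

[6] K. Bhanja, Y. Kenneth-Mordoch, A. Petruschka, An optimal structure for all-pairs nearest mincuts and sensitivity oracles for edge insertions, arXiv:2609.31290, 2026.

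[7] K. Bhanja, M. Parter, A. Petruschka, Beyond Gomory–Hu: All-pairs × all-pairs mincuts in O(n) space, arXiv:2611.06478, 2026.

[8] T. Hagerup, J. Katajainen, N. Nishimura, P. Ragde, Characterizing multiterminal flow networks and computing flows in networks of small treewidth, Journal of Computer and System Sciences 57 (1998) 366–375.

[9] R. Krauthgamer, I. Rika, Mimicking networks and succinct representations of terminal cuts, in: SODA 2013; arXiv:1207.6246.

[10] A.A. Benczúr, D.R. Karger, Approximating s-t minimum cuts in Õ(n²) time, in: STOC 1996, pp. 47–55.

[11] G. Naves, F.B. Shepherd, When do Gomory–Hu subtrees exist?, arXiv:1807.07331, 2018.

[12] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica 21 (2001) 39–60.

[13] J. Bourgain, A. Yehudayoff, Expansion in SL₂(ℝ) and monotone expanders, Geometric and Functional Analysis 23 (2013) 1–41.

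[14] V. Dujmović, A. Sidiropoulos, D.R. Wood, Layouts of expander graphs, Chicago Journal of Theoretical Computer Science (2016); arXiv:1501.05020.

[15] L. Lovász, Combinatorial Problems and Exercises, North-Holland, 1979.

[16] P. Hayden, M. Headrick, A. Maloney, Holographic mutual information is monogamous, Physical Review D 87 (2013) 046003.

[17] K. Kalmanson, Edgeconvex circuits and the traveling salesman problem, Canadian Journal of Mathematics 27 (1975) 1000–1010.
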